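# Tight Oracle Bounds for LP-Based Weighted Model Integration

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted model integration (WMI) over non-linear real arithmetic can be approximated by repeatedly asking a linear programming (LP) solver whether a box lies inside or outside the region under the weight function. In $n$ variables, the subdivision algorithm of Akshay et al. needs $\Omega(\epsilon^{-n})$ such calls in the worst case to reach error $\epsilon$. We determine how far this number can be reduced by any algorithm that accesses the instance only through these calls. We fix $n$, assume a bounded domain and weight and known constant bounds on the number and degree of the literals, and count only calls. We prove that $\Omega(\epsilon^{-n/(n+1)})$ calls are necessary, even for randomized algorithms and piecewise linear weights with $4n+2$ literals. We also give a deterministic algorithm that matches this bound with no logarithmic loss. Up to logarithmic factors, three parallel rounds attain the optimum, while two do not. If boxes are replaced by arbitrary convex sets and verdicts are exact, the optimal exponent for non-linear instances becomes $n/(n+2)$.

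## 1 Introduction

Many inference tasks over continuous variables ask for the integral of a weight function over the solutions of a logical formula. This problem is known as weighted model integration (WMI) [Belle *et al.*, 2015]. When the constraints or weights are non-linear, closed forms are rare, and one looks for approximations with guaranteed error.

[Akshay *et al.*, 2025] gave such a method for semi-algebraic weights. It treats the integral as the volume of the region under the weight and subdivides a box enclosing that region. The subdivision sees the instance only through a procedure, SubsetDecision, which solves LPs obtained from Farkas' lemma and Handelman's theorem [Handelman, 1988] and labels a box Inside, Outside or Unknown. It stops when the Unknown boxes have total volume below $\epsilon$.

The authors prove termination and correctness. The number of calls is $\Omega(\epsilon^{-n})$ even for an affine weight (Example 1). However, the stopping rule ignores the fact that the region is described by a few polynomials, so the verdicts may contain much more information than it uses.

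**Our contributions.** We determine how many verdicts are needed when the dimension is fixed, the domain and weight are bounded, and constant bounds on the number and degree of the literals are known.

1. We prove that $\Omega(\epsilon^{-n/(n+1)})$ calls are necessary, with or without randomness, and even if the LPs are replaced by an exact containment test (Theorem 2).
2. We match this bound with a deterministic algorithm that uses the original LP procedure (Theorem 1). Subdivision to side $h$ makes $O(h^{-n})$ calls and leaves error $O(h)$. We show that a constant factor more calls reduce the error to $O(h^{n+1})$.
3. We find the optimal exponent for every number of parallel rounds (Theorems 2 and 3).
4. Since Handelman's theorem applies to all polytopes, we also find the optimal exponent for convex queries with exact verdicts (Theorem 4).

| Queries | Rounds | Lower bound | Upper bound |
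|---|---|---|---|
| boxes | 1 | $\epsilon^{-1}$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| boxes | 2 | $\epsilon^{-(n+1)/(n+2)}$ | $\epsilon^{-(n+1)/(n+2)}\log(1/\epsilon)$ |
| boxes | 3 | $\epsilon^{-n/(n+1)}$ | $\epsilon^{-n/(n+1)}\log^2(1/\epsilon)$ |
| boxes | unlimited | $\epsilon^{-n/(n+1)}$ | $\epsilon^{-n/(n+1)}$ |
| convex sets, exact verdicts | unlimited | $\epsilon^{-n/(n+2)}$ | $\epsilon^{-n/(n+2)}\log(1/\epsilon)$ |

Table 1: Worst-case number of calls, up to constant factors. The lower bounds for boxes use $4n+2$ linear literals. The lower bound for convex sets uses two quadratic literals.

These results measure the information carried by the verdicts. We make no claim about running time, since our algorithms finish by fitting an explicit set to the verdicts and taking its volume, and this work is not counted.

**Related Works.** Methods that manipulate the formula itself, through semidefinite relaxations [Henrion *et al.*, 2009] or Picard–Fuchs equations [Lairez *et al.*, 2019], lie outside our model. Within the model, the best earlier bounds we know are $O(\epsilon^{-n})$ from subdivision and $O(\epsilon^{-1}\log(1/\epsilon))$ from fitting a hypothesis to an $\epsilon$-net of points [Haussler and Welzl, 1987; Blumer *et al.*, 1989]. Combining the two gives the exponent $n/(n+1)$ with a logarithmic loss. We remove the loss by constructing nets made of segments. Their organization by scale resembles constructions of dense forests in work on Danzer's problem [Solomon and Weiss, 2016; Alon, 2018]. Locating a boundary by bisection along lines is common in active learning [Castro and Nowak, 2008].

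The closest results of the same kind are those of [Cornelissen *et al.*, 2025], on estimating the volume of a low-dimensional convex body from membership queries. [Ron and Tsur, 2016] estimate the size of an arbitrary hidden finite set from emptiness queries. Our lower bounds use the classical device of hiding a bump, as in [Papageorgiou, 1993] for monotone functions and [Dudley, 1974] for convex sets. Our algorithm for convex queries uses the halving method of exact learning [Hegedüs, 1995].

## 2 Preliminaries

This section defines the model and collects the facts we use. Throughout, $n\ge1$, $m=n+1$, and $\epsilon$ is sufficiently small. Distances are taken in the maximum norm $\|\cdot\|$.

**Semi-algebraic Sets.** A *literal* is a polynomial inequality $p\ge0$ or $p>0$ with arbitrary real coefficients. An *instance* is a formula $\psi$ built with $\wedge$ and $\vee$ from literals in $m$ variables. Negations can always be pushed into the literals. The instance has *format* $(s,d)$ if it has at most $s$ literals, each of degree at most $d$. We write $S_\psi$ for its solution set in $[0,1]^m$.

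**Weighted Model Integration.** For $S\subseteq[0,1]^n$ and $w:S\to[0,1]$, the integral $\mathrm{WMI}(S,w)=\int_S w$ is the volume of
$$\{(x,y): x\in S,\ 0\le y\le w(x)\}.$$
As in [Akshay *et al.*, 2025], this region is given by a formula $\psi$. Our algorithms estimate $\mathrm{vol}(S_\psi)$ for every instance. Our lower bounds use only regions under continuous weights on $S=[0,1]^n$.

**Subset Decision Procedures.** A *box* is a set $H=\prod_i[l_i,u_i]\subseteq[0,1]^m$ with $l_i\le u_i$. Points and axis-parallel segments are therefore boxes. We consider two procedures.

The *exact procedure* returns Inside if $H\subseteq S_\psi$, Outside if $H\cap S_\psi=\emptyset$, and Unknown otherwise.

The *LP procedure* is that of [Akshay *et al.*, 2025], with a fixed certificate degree $D\ge md$. The literal $p\ge0$ is *certified* on $H$ if $p$ equals a constant $c\ge0$ plus a non-negative combination of products of at most $D$ of the *facet functions* $x_i-l_i$ and $u_i-x_i$. For $p>0$ we require $c>0$. Each such test is an LP. The verdict is Inside if $\psi$ is true when exactly its certified literals are set to true. It is Outside if the same holds for $\neg\psi$, and Unknown otherwise.

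A box is *decided* if its verdict is not Unknown. An instance is *consistent* with a list of verdicts if its solution set contains all Inside boxes and avoids all Outside boxes.

**Problem Statement.** An algorithm calls one of the two procedures on an unknown instance $\psi$, and must output $M$ with $|M-\mathrm{vol}(S_\psi)|\le\epsilon$. A randomized algorithm must succeed with probability at least $2/3$ on every instance. The cost is the largest number of calls in any run. A *round* is a batch of calls chosen before any of their verdicts is seen.

**Assumption: Boundedness.** Bounds on the domain and on the weight are known, and have been normalized to $[0,1]$.

**Assumption: Known Format.** The algorithm knows $(s,d)$. All implicit constants depend only on $n,s,d$ and $D$. In particular, they do not depend on the coefficients.

**Example 1** (Cost of subdivision)**.** *Let $w(x)=\frac14+\frac1{4n}\sum_i x_i$. The slab $|y-w(x)|\le\epsilon$ has volume $2\epsilon$. A decided box lies on one side of the graph, so it meets the slab only within distance $O(\epsilon)$ of one of its corners. It thus covers volume $O(\epsilon^{n+1})$ of the slab. Hence $\Omega(\epsilon^{-n})$ calls are needed before the undecided volume falls below $\epsilon$.*

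**Standard Facts.** A set has *bounded complexity* if it is defined by $O(1)$ literals of degree $O(1)$ in $O(1)$ variables.

- **(F1)** Bounded complexity is preserved by first-order definitions of bounded length with arbitrary real parameters. A set $Y$ of bounded complexity has $O(1)$ connected components, each path-connected and of bounded complexity. It also has a decomposition into $O(1)$ cylindrical $C^1$ cells of bounded complexity, for any order of the coordinates. If $Y\ne\emptyset$, then $\dim(\overline Y\setminus Y)<\dim Y$ [van den Dries, 1998].
- **(F2)** If $Y\subseteq\mathbb R^k$ has bounded complexity and dimension at most $e<k$, then its $t$-neighborhood has volume $O(t^{k-e}r^e)$ inside any cube of side $r$ [Wongkew, 1993; Yomdin and Comte, 2004].
- **(F3)** A family of sets of bounded complexity has bounded VC dimension. It therefore has $N^{O(1)}$ distinct traces on $N\ge2$ points. For every probability measure and $0<\xi\le1/2$, it has a *$\xi$-net*: a set of $O(\xi^{-1}\log\xi^{-1})$ points meeting every member of measure at least $\xi$. The points can be taken from any set of full measure [Haussler and Welzl, 1987; Blumer *et al.*, 1989; van den Dries, 1998].

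The LP procedure can return Unknown on a box that the exact procedure decides. The next lemma limits how often this happens.

**Lemma 1** (Few Unknown verdicts)**.** *Both procedures decide every point. Moreover, there is a constant $C_0$ with the following property. Let $E$ be an axis-parallel flat of dimension $k\ge1$, and let $h$ be a power of $1/2$. Of the dyadic $k$-dimensional cubes of side $h$ that tile $E\cap[0,1]^m$, at most $C_0h^{1-k}$ are Unknown.*

*Proof.* It suffices to treat the LP procedure. Consider the polynomials of degree at most $d$ and coefficient norm $1$ that are non-negative on $[-1,1]^k$ and whose first partial derivatives do not change sign there. They form a compact set. None vanishes at the origin, since by monotonicity it would then vanish on a whole orthant of the cube. Their values at the origin are therefore bounded below by a positive constant.

It follows that each such $g$ satisfies $g(x/\lambda)/g(0)=1+O(1/\lambda)$ coefficientwise. Fix $\lambda$ so large that all Bernstein coefficients of this polynomial, in multi-degree $(d,\dots,d)$ on $[-1,1]^k$, are positive. The Bernstein basis polynomials sum to $1$ and are positive multiples of products of $kd$ facet functions.

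After rescaling, this gives the following statement for any cube $Q$ and any $g$ of degree at most $d$. If neither $g$ nor any of its non-zero first partial derivatives has a zero in the concentric cube $\lambda Q$, then $g>0$ or $-g>0$ is certified on $Q$.

Now let $p$ occur in $\psi$, and let $\tilde p$ be its restriction to $E$. The difference $p-\tilde p$ is a linear combination of products of at most $d$ functions $x_i-l_i$, and each product contains a coordinate that is constant on $E$. For such a coordinate, both $\pm(x_i-l_i)$ are facet functions. Certificates for $\pm\tilde p$ therefore give certificates for $\pm p$.

If $\tilde p$ is constant, then each literal on $p$ or its negation is certified. This settles the case of points. In general, a cube can be Unknown only if it lies within distance $\lambda h$ of the zero set of one of $O(1)$ non-zero polynomials on $E$. By (F2), such cubes have total $k$-volume $O(h)$. ∎

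## 3 Algorithm

Our algorithm has three steps, and uses a scale $h=\Theta(\epsilon^{1/m})$.

1. ***Step 1. Subdivision.*** We subdivide Unknown cubes until they have side $h$.
2. ***Step 2. Probing along Segments.*** We bisect a sparse family of segments inside the remaining cubes.
3. ***Step 3. Reconstruction.*** We output the volume of any consistent instance of format $(s,d)$.

**Step 1. Subdivision.** Starting from $[0,1]^m$, we repeatedly split each undecided cube into $2^m$ equal cubes and query them. By Lemma 1, reaching side $h$ takes $O(h^{-n})$ calls. It leaves a set $\mathcal U$ of $O(h^{-n})$ Unknown cubes.

**Step 2. Probing along Segments.** We want to detect every discrepancy of volume larger than a constant times $h^m$, using $O(1)$ further calls per cube on average. Segments help for two reasons. A thin set has a large projection compared with its volume, so a sparse family of segments meets it. Also, resolving a segment to relative precision $2^{-j}$ takes only $O(j+1)$ calls.

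We construct the segments at unit scale. A *grid segment* is an axis-parallel unit segment that joins opposite facets of a cube of the integer grid and passes through its interior. That cube *owns* the segment.

**Lemma 2** (Segment nets)**.** *For every complexity bound there are a constant $C_1$ and families $\Sigma_0,\Sigma_1,\dots$ of grid segments in $\mathbb R^m$ with the following properties.*

*(a) $\Sigma_j$ is invariant under translation by $R_j\mathbb Z^m$ for some positive integer $R_j$. The cubes of $[0,R_j]^m$ own at most $\beta_jR_j^m$ of its segments, where $\beta_j=O((j+1)^32^{-j/m})$.*

*(b) Let $v_0,v_1,\ldots\in\mathbb Z^m$ be arbitrary. Let $U$ be a bounded set within the complexity bound, with $\mathrm{vol}(U)>C_1$. Then $\mathrm{length}(\sigma\cap U)\ge2^{-j-1}$ for some $j$ and some $\sigma\in\Sigma_j+v_j$.*

*Proof.* We first find a thin piece of $U$ of controlled diameter, and then build families that meet all such pieces.

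*Finding a piece.* Let $\delta(x)$ be the distance from $x$ to $\mathbb R^m\setminus U$, and put
$$U_0=\{\delta>1\},\qquad U_j=\{2^{-j}<\delta\le2^{1-j}\}\quad(j\ge1).$$
These sets partition the interior of $U$, which has the same volume as $U$. By (F1), each has at most $b$ components, with $b$ independent of $j$ and $U$. Set $C_1=2b$. Since $\sum_j(j+1)^{-2}<2$, some $U_j$ has a component $V$ with $\mathrm{vol}(V)\ge(j+1)^{-2}$.

Put $t=2^{-j}$ and $L_j=2^{jn}$. Choose $x_0\in V$ and define
$$W=\{x:\ \mathrm{dist}(x,V)<t/2,\ \|x-x_0\|\le L_j+1\}.$$
The complexity of $W$ is bounded independently of $j$. We claim that, for a constant $C_2\ge1$ and every grid cube $Q$,
$$\mathrm{diam}(W)\le2L_j+2,\qquad \mathrm{vol}(W)\ge(j+1)^{-2},\qquad \mathrm{vol}(W\cap Q)\le C_22^{-j}.\tag{1}$$

The first bound is immediate. The second is clear if $V$ lies within distance $L_j$ of $x_0$, since then $V\subseteq W$. Otherwise $V$ contains a path from $x_0$ that stays within distance $L_j$ of $x_0$ and along which some coordinate changes by $L_j$. At every intermediate value of this coordinate, the cross-section of $W$ contains an open $n$-dimensional cube of side $t$. Hence $\mathrm{vol}(W)\ge L_jt^n=1$.

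The third bound is trivial for $j=0$. For $j\ge1$, the set $W$ lies within distance $3t$ of $\partial U$, which has dimension at most $n$, so (F2) applies.

Finally, $\delta>t/2$ on $W$. Thus any grid segment that meets $W$ has length at least $t/2$ inside $U$.

*Meeting all pieces.* Let $\mathcal W_j$ consist of all sets that have the above bounded complexity and satisfy (1). This family is invariant under integer translations. It therefore suffices to construct $\Sigma_j$ satisfying (a) and meeting every member of $\mathcal W_j$.

Set $R=R_j=2L_j+5$. Choose a random grid segment $\sigma$ in $[0,R]^m$ by picking its cube, direction and position uniformly. Given $W\in\mathcal W_j$, translate it by an element of $R\mathbb Z^m$ so that it lies in $[0,2R]^m$. Let $A_W$ be the event that $\sigma+Rv$ meets $W$ for some $v\in\{0,1\}^m$.

By the Loomis–Whitney inequality [Loomis and Whitney, 1949], the projection of $W\cap Q$ along some axis has $n$-volume at least $\mathrm{vol}(W\cap Q)^{1-1/m}$. No two cubes meeting $W$ are congruent modulo $R$. Using (1), we obtain
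$$\Pr[A_W]\ \ge\ \frac1{mR^m}\sum_Q\mathrm{vol}(W\cap Q)^{1-1/m}\ \ge\ \frac{(C_22^{-j})^{-1/m}}{mR^m(j+1)^2}\ =:\ \xi_j.$$

Each $A_W$ is a condition on the endpoints of $\sigma$ whose complexity is bounded independently of $j$. Also, $\xi_j\le1/2$ and $\log\xi_j^{-1}=O(j+1)$. By (F3), these events have a $\xi_j$-net of $O(R^m(j+1)^32^{-j/m})$ segments. Let $\Sigma_j$ be its periodic extension. ∎

The periodicity is what removes the factor $\log(1/\epsilon)$. The logarithm in the size of each net depends only on $j$, and the gain $2^{-j/m}$ absorbs it.

We apply Lemma 2 with the complexity bound of a symmetric difference $S_\psi\triangle S_{\psi'}$ of two instances. For each $j$, choose $v_j$ so that the cubes of $\mathcal U$ own as few segments of the scaled family $h(\Sigma_j+v_j)$ as possible. Averaging over the $R_j^m$ translates shows that they own at most $\beta_j|\mathcal U|$ segments. In particular, they own none for all large $j$.

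Fix an integer $j_0\ge1$ with $2^{j_0}>2C_0$. We *probe* each of these segments by halving it $j+j_0$ times. Each time, we query the new halves and keep only the Unknown ones.

**Step 3. Reconstruction.** We choose any instance $\psi'$ of format $(s,d)$ that is consistent with all verdicts. One exists, because $\psi$ is consistent. This step makes no calls.

---
**Algorithm 1** Volume Approximation with Segment Probes

1. $h\leftarrow$ the largest power of $1/2$ with $C_1h^m\le\epsilon$
2. Subdivide to side $h$, and let $\mathcal U$ be the set of Unknown cubes
3. **for** each $j\ge0$ with $\beta_j|\mathcal U|\ge1$ **do**
   - Choose $v_j$ to minimize the number of segments of $h(\Sigma_j+v_j)$ owned by $\mathcal U$
   - Probe each of these segments to depth $j+j_0$
4. Choose a consistent instance $\psi'$ of format $(s,d)$
5. **return** $\mathrm{vol}(S_{\psi'})$
---

**Correctness and Number of Calls.** The verdicts determine the region itself up to volume $\epsilon$.

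**Theorem 1** (Upper bound)**.** *Fix $n,s,d$. With either procedure, and on every instance $\psi$ of format $(s,d)$, Algorithm 1 makes $O(\epsilon^{-n/(n+1)})$ calls and finds $\psi'$ with $\mathrm{vol}(S_\psi\triangle S_{\psi'})\le\epsilon$. Its output is therefore within $\epsilon$ of $\mathrm{vol}(S_\psi)$.*

*Proof.* By Lemma 1 with $k=1$, a probe keeps at most $C_0$ pieces after each halving. A probe of depth $j+j_0$ thus costs $O(j+1)$ calls. The total is
$$O(h^{-n})+O(|\mathcal U|)\sum_{j\ge0}(j+1)^42^{-j/m}=O(h^{-n})=O(\epsilon^{-n/(n+1)}).$$

The set $U=S_\psi\triangle S_{\psi'}$ avoids every decided box. Consider any $j$ and any $\sigma\in h(\Sigma_j+v_j)$. If its owner is not in $\mathcal U$, then $\sigma$ lies in a decided cube or meets $[0,1]^m$ in at most an endpoint, so $\sigma\cap U$ has length zero. Otherwise $\sigma$ was probed, and
$$\mathrm{length}(\sigma\cap U)\le C_02^{-j-j_0}h<2^{-j-1}h.$$
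Lemma 2(b), applied to $U/h$, now gives $\mathrm{vol}(U)\le C_1h^m\le\epsilon$. ∎

## 4 Lower Bounds

We now show that Theorem 1 is optimal. The same weights give stronger bounds for one and two rounds.

**Monotone Weights.** Let $w$ be built by maxima and minima from affine functions with non-negative slopes. The region under $w$ is then defined by a formula in literals $a(x)-y\ge0$, where each $a$ is non-decreasing in every coordinate.

On a box, all these literals are least satisfied at one corner, which has the smallest $x$ and the largest $y$. They are all most satisfied at the opposite corner. By Farkas' lemma, a linear literal is certified whenever it holds on the box. Hence both procedures return Inside exactly when the first corner belongs to the region, and Outside exactly when the second does not.

We call these the *test corners* of the box. A point *separates* two weights if it belongs to exactly one of their regions. Two weights of this kind receive the same verdict on a box unless a test corner separates them.

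**Hard Instances.** Put $\kappa=1/(4n)$ and $\rho=\epsilon^{1/(n+2)}$, and define $r$ by $\kappa2^nr^m/m=3\epsilon$. For small $\epsilon$ we have $2r\le\rho\le1/4$. Take parameters
$$\theta\in[1/4,1/2],\qquad c\in[1/4,3/4]^n,\qquad\tau\in[0,\kappa\rho/2].$$
Write $\pi_u(x)=\kappa(u-\|x-c\|)$, and define
$$w_0=\theta+\kappa\sum_ix_i,\qquad w_1=w_0+\max\{0,\min\{\tau,\pi_\rho\}\},\qquad w_2=\max\{w_1,\ w_0+\tau+\pi_r\}.$$
Thus $w_1$ adds a plateau of height $\tau$ to a plane, and $w_2$ places a small pyramid on the plateau.

The function $w_0+\pi_u$ is a minimum of $2n$ affine functions with non-negative slopes. All three weights are therefore of the kind above, and need at most $4n+2$ literals. Since $\tau+\pi_r\le\pi_\rho$, we have
$$w_0\le w_1\le w_2\le w_0+\max\{0,\pi_\rho\}\le1,\qquad w_2-w_1=\max\{0,\pi_r\}.$$
By the choice of $r$, the integrals of $w_1$ and $w_2$ differ by $3\epsilon$. A point $(x,y)$ can separate $w_1$ and $w_2$ only if
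$$\|x-c\|<r\quad\text{and}\quad0<y-w_0(x)-\tau\le\kappa r.\tag{2}$$
It can separate any two of the three weights only if
$$\|x-c\|<\rho\quad\text{and}\quad0<y-w_0(x)\le\kappa\rho.\tag{3}$$

**Theorem 2** (Lower bounds for boxes)**.** *Let $s\ge4n+2$ and $d\ge1$. With either procedure, every randomized algorithm for WMI instances of format $(s,d)$ needs:*

*(a) $\Omega(\epsilon^{-n/(n+1)})$ calls, with any number of rounds;*

*(b) $\Omega(\epsilon^{-(n+1)/(n+2)})$ calls, with two rounds;*

*(c) $\Omega(\epsilon^{-1})$ calls, with one round.*

*Proof.* Suppose the algorithm makes at most $N$ calls. Run it on $w_1$ and $w_2$ with the same coins. Both runs succeed with probability at least $1/3$, and they must then have received different verdicts. This remains true if the parameters are random. In each case we bound from above the probability that the verdicts differ.

(a) Take $\theta=1/4$ and $\tau=0$, and choose $c$ uniformly. Then $w_1=w_0$, so the run on $w_1$ is independent of $c$. Each of its at most $2N$ test corners satisfies (2) with probability $O(r^n)$. If none does, the two runs coincide. Hence $N=\Omega(r^{-n})=\Omega(\epsilon^{-n/(n+1)})$.

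(b) Choose $\theta,c,\tau$ independently and uniformly, and consider also the run on $w_0$. Its first-round test corners are independent of all three parameters, so each satisfies (3) with probability $O(\rho^{n+1})$. Its second-round test corners depend only on $\theta$ and the coins, so each satisfies (2) with probability $O(r^n\cdot r/\rho)=O(\epsilon/\rho)$.

Suppose none of these events occurs. Then all three runs receive the same first-round verdicts and make the same second-round calls. The runs on $w_1$ and $w_2$ also receive the same second-round verdicts. Therefore
$$1/3\le N\cdot O(\rho^{n+1}+\epsilon/\rho)=N\cdot O(\epsilon^{(n+1)/(n+2)}).$$

(c) Take $\tau=0$, and choose $\theta$ and $c$ independently and uniformly. Each test corner satisfies (2) with probability $O(r^{n+1})=O(\epsilon)$. ∎

The argument for (a) applies to any fixed list of boxes. Even if the boxes are chosen with full knowledge of the affine weight $w_0$, their verdicts and the format cannot establish its integral to within $\epsilon$ unless there are $\Omega(\epsilon^{-n/(n+1)})$ of them.

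**Example 2** (An easier subclass)**.** *The lower bound does not apply if the weight is promised to be a single expression $w=(p/q)^{1/k}$ on all of $[0,1]^n$, with $k$ fixed and $\deg p,\deg q\le d$. Bisection finds $w$ to accuracy $\eta$ on a fixed grid of $(2d+1)^n$ points with $O(\log(1/\eta))$ calls. Let $\tilde w=(\tilde p/\tilde q)^{1/k}$ be another consistent weight, and normalize $q,\tilde q$ to supremum norm $1$. Then $p\tilde q-\tilde pq=O(\eta)$ on the grid, and hence on the cube. By the Remez inequality of [Brudnyi and Ganzburg, 1973], $|q|,|\tilde q|\ge\eta^{1/4}$ outside a set of volume $O(\eta^{1/(4d)})$. Thus $\int|w-\tilde w|\le\eta^{\Omega(1)}$, and $O(\log(1/\epsilon))$ calls suffice.*

## 5 Parallel Rounds and Convex Queries

This section proves the remaining entries of Table 1. All of its algorithms end in the same way.

**Lemma 3** (Finishing with points)**.** *Suppose the decided queries cover $[0,1]^m$ except for a set $G$ of volume at most $v$, where $2\epsilon\le v\le1$. Then one more round of $O((v/\epsilon)\log(1/\epsilon))$ point queries gives error at most $\epsilon$.*

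*Proof.* Assume $\mathrm{vol}(G)>0$, since otherwise no query is needed. Query an $(\epsilon/v)$-net for symmetric differences of instances, under the uniform measure on $G$. Every point is decided. For any consistent $\psi'$, the set $S_\psi\triangle S_{\psi'}$ lies in $G$ and misses the net, so its volume is below $\epsilon$. ∎

**Parallel Rounds.** Subdivision uses one round for each level. We can replace these rounds by predicting the subdivision from a sample and then checking the prediction all at once.

**Theorem 3** (Few rounds)**.** *Fix $n,s,d$. With either procedure, there are deterministic algorithms that use:*

*(a) one round and $O(\epsilon^{-1}\log(1/\epsilon))$ calls;*

*(b) two rounds and $O(\epsilon^{-(n+1)/(n+2)}\log(1/\epsilon))$ calls;*

*(c) three rounds and $O(\epsilon^{-n/(n+1)}\log^2(1/\epsilon))$ calls.*

*Proof.* Part (a) is Lemma 3 with $v=1$. For (b), query all dyadic cubes of side $h=\Theta(\epsilon^{1/(n+2)})$. By Lemma 1, we can then apply Lemma 3 with $v=O(h)$.

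For (c), take $h=2^{-k}=\Theta(\epsilon^{1/m})$. Define a random cube by choosing $i\in\{0,\dots,k\}$ uniformly and then a uniform dyadic cube of side $2^{-i}$. A cube $Q$ has probability $\mathrm{vol}(Q)/(k+1)$.

For both procedures, a verdict is a first-order condition of bounded length on the coefficients and the corners of the box. The boxes on which two instances receive different verdicts thus form a set of bounded complexity. In the first round, query an $h$-net for these sets, and choose an instance $\psi_1$ that would give exactly the observed verdicts. The dyadic cubes of side at least $h$ on which $\psi$ and $\psi_1$ differ then have volumes summing to less than $(k+1)h$.

Simulate Step 1 on $\psi_1$, which needs no calls on $\psi$. This gives $O(h^{-n})$ cubes that are decided for $\psi_1$ and cover all but volume $O(h)$. Query them in the second round. Those that are Unknown for $\psi$ have total volume below $(k+1)h$. In the third round, apply Lemma 3 with $v=O((k+1)h)$. The total number of calls is
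$$O\big(h^{-1}\log(1/h)+h^{-n}+(h/\epsilon)\log^2(1/\epsilon)\big),$$
as claimed. ∎

**Convex Queries.** We now allow the exact procedure to be called on any convex subset of $[0,1]^m$. The upper bound uses only simplices and points. It relies on the following approximation, which must be uniform over singular hypersurfaces as well as smooth ones.

**Lemma 4** (Simplices avoiding a hypersurface)**.** *Fix a complexity bound, and let $\rho\le1/2$ be a power of $1/2$. There is a family $\mathcal P$ of $\rho^{-O(1)}$ simplices in $[0,1]^m$ with the following property. For every $Z\subseteq[0,1]^m$ within the complexity bound and of dimension at most $n$, some $O(\rho^{-n})$ members of $\mathcal P$ avoid $Z$ and cover all but volume $O(\rho^2)$ of the cube.*

*Proof.* Decompose $Z$ into $C^1$ cells. Split each $n$-dimensional cell according to which coordinate $x_i$ of its normal is largest in absolute value. Decompose each part again, with $x_i$ as the last coordinate. This writes $Z$ as the union of a set of dimension at most $n-1$ and $O(1)$ graphs $\Gamma=\{x_i=f(x')\}$. Each $f$ is $C^1$ on an open subset of $\mathbb R^n$ and has all partial derivatives in $[-1,1]$.

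Let $Y$ be the union of the lower-dimensional set and the sets $\overline\Gamma\setminus\Gamma$. Then $\dim Y\le n-1$. Discard the dyadic cubes of side $\rho$ that meet $Z$ and lie within distance $n\rho$ of $Y$. By (F2), they have total volume $O(\rho^2)$.

Suppose a remaining cube $Q$ meets $\Gamma$, and let $B$ be its projection along $x_i$. Then $f$ is defined on all of $B$. Otherwise, start at a point of $\Gamma\cap Q$ and follow the graph over a segment in $B$ until the segment first leaves the domain. The derivative bounds give a limit point in $\overline\Gamma\setminus\Gamma$ within distance $n\rho$ of $Q$, which is a contradiction. The same bounds show that, for a given graph, each base $B$ arises from $O(1)$ cubes.

Let $\omega_B$ be the sum of the oscillations of the partial derivatives of $f$ on $B$. By the intermediate value theorem,
$$\sum_B\omega_B=\sum_{k=1}^n\int_{-1}^1\#\{B:\ B\text{ meets }\{\partial_kf=t\}\}\,dt=O(\rho^{1-n}).$$
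For the last equality, note that all but finitely many of the level sets have dimension at most $n-1$, so (F2) applies to them.

On $B$, the function $f$ is within $\rho\omega_B$ of an affine function. Hence $\Gamma\cap Q$ lies in an open slab of thickness $O(\rho\omega_B+\rho^2)$ whose coefficients are bounded and belong to $\rho^2\mathbb Z$. Remove these slabs from their cubes. For each graph, the volume removed is
$$O\Big(\sum_B\rho^n(\rho\omega_B+\rho^2)\Big)=O(\rho^2).$$

What remains of each such cube is a union of $O(1)$ closed polytopes avoiding $Z$. Triangulate them using their own vertices. Next, cover the cubes that avoid $Z$ by maximal dyadic cubes that avoid $Z$, and triangulate these too. Each maximal cube other than $[0,1]^m$ has a parent that meets $Z$. By (F2), we obtain $O(\rho^{-n})$ simplices in total.

Over all $Z$, only $\rho^{-O(1)}$ polytopes can arise. Let $\mathcal P$ consist of all simplices spanned by their vertices. ∎

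**Theorem 4** (Convex queries)**.** *Fix $n,s,d$. With the exact procedure on convex sets, $O(\epsilon^{-n/(n+2)}\log(1/\epsilon))$ calls suffice deterministically. If $s,d\ge2$, every randomized algorithm for WMI instances of format $(s,d)$ needs $\Omega(\epsilon^{-n/(n+2)})$ calls.*

*Proof.* For the upper bound, take a dyadic $\rho=\Theta(\epsilon^{1/(n+2)})$. Encode an instance by its coefficients and one of finitely many formula shapes. The instances for which a given simplex is Unknown then form a set of bounded complexity. By (F3), these sets have $1/2$-nets of some constant size $k$ under every probability measure. Take $\mathcal P$ from Lemma 4, with a complexity bound that covers the union of the zero sets of the non-zero polynomials in any $k$ instances.

By (F3), there are $\rho^{-O(1)}$ possible vectors of verdicts on $\mathcal P$. Choose one instance for each vector. Let $\mathcal V$ be the set of chosen instances that would give exactly the verdicts seen so far.

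In each phase, take a $1/2$-net $\psi_1,\dots,\psi_k$ for the uniform measure on $\mathcal V$. Lemma 4 gives $O(\rho^{-n})$ simplices that are decided for every $\psi_i$ and cover all but volume $O(\rho^2)$. By the net property, each of them is Unknown for less than half of $\mathcal V$. Query them all. If one is Unknown, then $\mathcal V$ shrinks by at least half and we start a new phase.

The set $\mathcal V$ never becomes empty, so within $O(\log(1/\rho))$ phases all queried simplices are decided. Lemma 3 with $v=O(\rho^2)$ completes the algorithm.

For the lower bound, let $|\cdot|$ be the Euclidean norm and put
$$w(x)=\frac12+\frac{|x|^2}{2n},\qquad w_c(x)=\min\{w(x),\ w(x)+|x-c|^2-r^2\}.$$
Choose $r=\Theta(\epsilon^{1/(n+2)})$ so that the two integrals differ by $3\epsilon$. Let $c$ range over a grid of spacing $2r$ in $[1/4,3/4]^n$. The $\Theta(r^{-n})$ *dents* $\{(x,y):w_c(x)<y\le w(x)\}$ are disjoint.

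Let $T$ be the region under $w$. A convex set $K$ can receive different verdicts for $w$ and $w_c$ in only two ways.

- The set $K\cap T$ is non-empty and lies in the dent of $c$. This holds for at most one $c$.
- We have $K\subseteq T$, and $K$ meets the dent of $c$. If $(x,y),(x',y')\in K$ lie in dents, their midpoint lies in $T$, and so
$$\frac{|x-x'|^2}{8n}=\frac{w(x)+w(x')}2-w\Big(\frac{x+x'}2\Big)<r^2.$$
Hence $K$ meets $O(1)$ dents.

For a uniform $c$, runs with $N$ calls on $w$ and $w_c$ therefore differ with probability $O(Nr^n)$. As in Theorem 2, this probability must be at least $1/3$. ∎

## Conclusion

We have determined how many LP verdicts on boxes are needed for bounded WMI in fixed dimension and known format. Once the format allows $4n+2$ linear literals, the answer is $\Theta(\epsilon^{-n/(n+1)})$, for deterministic and randomized algorithms alike. The exponent $n$ of subdivision can thus be brought below $1$ in every dimension, and an exact containment test would not lower it further. The optimal exponent is attained in three rounds and no fewer. For non-linear instances, exact convex queries lower it to $n/(n+2)$.

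The logarithmic gaps in the other rows of Table 1 remain open. So do the optimal dependence on the format and the question of whether reconstruction can be done in time close to the number of calls.
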